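# Strong signals can break Bayesian joint variable and graph selection: a sharp inconsistency window for diffusing slabs in probit regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lee (2022) proved joint variable and graph selection consistency for a probit model with a diffusing normal slab, assuming that the true coefficient vector has bounded norm and bounded support size. We study how far these bounds can be relaxed. We assume well-conditioned Gaussian predictors, a beta-min condition, weak graph coupling, prior inclusion odds $p^{-C_a}$ with $C_a>1$, and a slab standard deviation between $n$ and a power of $p$.

For a fixed number $s$ of active variables, the answer is governed by an explicit integer $K$. If $K\ge1$ then, apart from boundary cases, the posterior concentrates on the true variables exactly when the signal strength $B$ is below $c_0n/(K\log p)$, where $c_0\approx0.72$, or when $B\gg n$. Consistency is therefore not monotone in the signal. Above the threshold, and for $B\ll n$, we find the exact number of false variables and the exponent at which the true model loses its mass. A slab standard deviation equal to $n$ removes the window. For growing $s=o(p^{1/3})$, with a sufficiently large cap on the model size, we locate the onset of failure up to constants.

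## 1 Introduction

Spike and slab priors with a growing slab variance are a standard tool in high-dimensional variable selection. A wide slab lowers the marginal likelihood of a model once for each coefficient, and so acts as a penalty on model size. Narisetty and He (2014) developed this idea for linear regression. Narisetty, Shen and He (2019) and Lee and Cao (2021) used it for logistic regression.

Cao and Lee (2022) combined such a slab with a probit likelihood, a Gaussian graphical model for the predictors, and a Markov random field (MRF) prior linking the two. Their consistency theorem assumes $|\gamma_0|=O(1)$ and $\|\beta_0\|_1=O(1)$, where $\gamma_0$ is the support of the true coefficient vector $\beta_0$. The upper bound on the signal looks like a technical convenience, and in discussing their simulations they suggest that stronger signals favor consistency. Later theory retains a bound of this kind. Lee, Chae and Martin (2025) allow $|\gamma_0|^3\log p=o(n)$ for a fractional posterior with an empirical prior, but their Gaussian-design logistic example assumes a bounded norm.

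Strong signals are better understood in frequentist estimation. Kuchelmeister and van de Geer (2023), Hsu and Mazumdar (2024), and Matsumoto and Mazumdar (2025) obtain rates for the direction of $\beta_0$ that improve as its norm grows. Scarlett and Cevher (2017) study information limits for support recovery from binary responses. Separation of the data is known to affect maximum likelihood (Albert and Anderson, 1984; Candès and Sur, 2020) and posterior moments (Ghosh, Li and Mitra, 2018). Zucknick and Richardson (2014) observed numerically that probit selection samplers can drift to extreme coefficients under a wide slab. We know of no earlier result determining the signal strengths at which a diffusing slab selects consistently.

In this paper, we determine them for Gaussian predictors and fixed $|\gamma_0|$. The norm bound can be relaxed from $O(1)$ to order $n/\log p$, with a sharp constant, but in general it cannot be removed. The reason is that an inactive Gaussian predictor can imitate the latent Gaussian noise of the probit model. A few such predictors make the data separable, and a separating model escapes the penalty of the wide slab. The true model does not separate the data and still pays that penalty. Consistency returns only when the true model separates the data too.

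Section 2 specifies the model. Section 3 states the results, and Section 4 discusses their scope. Proofs are in Appendix A.

## 2 Model Specification

### 2.1 Likelihood and signal strength

We observe $n$ independent pairs with
$$X_i\sim N_p(0,\Sigma),\qquad P(Y_i=1\mid X_i)=\Phi(X_i^T\beta_0).$$
Let $G_0$ be the graph of $\Sigma^{-1}$, and let $s=|\gamma_0|\ge1$. With $y_i=2Y_i-1$, the likelihood is $L(\beta)=\prod_i\Phi(y_iX_i^T\beta)$. Define
$$B=(1+\beta_0^T\Sigma\beta_0)^{1/2},\qquad m=\frac nB,\qquad H=c_0m,$$
where
$$c_0=-\sqrt{2/\pi}\int_{-\infty}^\infty\Phi(u)\log\Phi(u)\,du\approx0.72.$$
The number of observations with an uncertain label is of order $m$. As $B\to\infty$, $H$ is asymptotic to the conditional entropy of the $n$ labels given the predictors.

### 2.2 Prior and posterior

We identify an indicator vector $\gamma$ with the set that it indicates. Given $\gamma$, the prior $\Pi_\gamma$ takes $\beta_\gamma\sim N(0,\tau^2I)$ and sets the other coefficients to zero. Write $f(\gamma)=\int L\,d\Pi_\gamma$. The posterior of Cao and Lee has the form
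$$\pi(\gamma,G\mid Y,X)\propto f(\gamma)\exp(-a|\gamma|+b\gamma^TG\gamma)\,I(|\gamma|<R)\,\pi(G\mid X).$$
Here $\pi(G\mid X)$ is a graph posterior based on the predictors alone. They use the CONCORD posterior of Jalali, Khare and Michailidis (2020), but our results hold for any choice.

As in their theory, we take $bR^2\to0$. The coupling then changes every weight by a factor $1+o(1)$, whether or not the MRF prior is normalized for each $G$. Hence, uniformly over admissible $\gamma$ and $G$,
$$\pi(\gamma,G\mid Y,X)=\{1+o(1)\}\,\pi(\gamma\mid Y,X)\,\pi(G\mid X),\tag{1}$$
$$\frac{\pi(\gamma\mid Y,X)}{\pi(\gamma_0\mid Y,X)}=\{1+o(1)\}\,e^{-a(|\gamma|-s)}\frac{f(\gamma)}{f(\gamma_0)}.\tag{2}$$

We call the posterior *consistent* if $\pi(\gamma_0\mid Y,X)\to1$ in probability. By (1), joint selection consistency holds if and only if the posterior is consistent and $\pi(G_0\mid X)\to1$ in probability.

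## 3 Theoretical Properties

All limits are as $n\to\infty$.

**Condition (C1)** (Design). $p\ge n$, $s\log p=o(n)$, and the eigenvalues of $\Sigma$ lie in $[\epsilon_0,\epsilon_0^{-1}]$ for a constant $\epsilon_0>0$.

**Condition (C2)** (Hyperparameters). $a=C_a\log p$ for a constant $C_a>1$. Also $R\to\infty$, $R>2s$, $b\ge0$, $bR^2\to0$, $\tau\ge n$, and
$$\frac{\log n}{\log p}\to\nu\in[0,1],\qquad\frac{\log(\tau/n)}{\log p}\to t\in[0,\infty).$$

**Condition (C3)** (Beta-min). With $r=(s\log p)/m$, we have $\min_{j\in\gamma_0}\beta_{0,j}^2\ge C_\beta(r+r^2)$. Here $C_\beta$ is a sufficiently large constant depending only on $\epsilon_0$, $C_a$ and $t$.

Condition (C1) uses the Gaussian law specified in the model of Cao and Lee. Their theorem assumes bounded predictors instead, so neither design condition contains the other.

Their hyperparameters have $\tau^2\asymp p^{2+2\delta}/n$, which gives $t=1+\delta-3\nu/2$. For fixed $s$ and $C_a>1$, they satisfy (C2) whenever this number is positive, in particular for every $\delta>1/2$.

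When $s$ and $B$ are bounded, (C3) is their beta-min condition, of order $\log p/n$. For fixed $s$, it holds at every signal strength with $\|\beta_0\|_2\ge1$ if the nonzero coefficients have comparable sizes.

Define
$$\alpha=C_a-1+\nu,\qquad K=\lfloor st/\alpha\rfloor.$$
Roughly, a separating model gains a factor $p^{st}$ over the true model. Each extra variable costs $p^\alpha$ after summing over its possible indices, so the posterior can afford $K$ of them. Each one can explain $\log p$ units of label entropy. The first theorem makes this comparison exact.

**Theorem 3.1 (Sharp inconsistency window).** *Suppose that (C1)–(C3) hold, $s$ is fixed, and $H/\log p\to\kappa\in[0,\infty]$.*

*(i) The posterior is consistent if $K=0$, or $\kappa>K$, or $H\to0$.*

*(ii) Suppose that $st/\alpha$ is not an integer and $\kappa<K$. If $H\not\to0$, the posterior is not consistent. If $H\to\infty$, then $\pi(\gamma_0\mid Y,X)\to0$ in probability.*

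For example, take $p=n^2$, $s=10$, $C_a=2$ and $\delta=1$, so that $K=8$. The posterior is consistent up to $B\approx0.09\,n/\log p$. It fails from there through $B\asymp n$, and it is consistent again for $B\gg n$.

The next theorem describes where the mass goes.

**Theorem 3.2 (The posterior inside the window).** *Under the assumptions of Theorem 3.1(ii), suppose that $H\to\infty$ and $\kappa$ is not a positive integer. Let $k_*=\lfloor\kappa\rfloor+1$.*

*(i) $\pi(\gamma_0\mid Y,X)=p^{-(st-k_*\alpha)+o_P(1)}$.*

*(ii) For every $\epsilon>0$, in probability,*
$$\pi\big(\gamma\supset\gamma_0,\ |\gamma|=s+k_*,\ \|\beta\|_2\ge\tau p^{-\epsilon}\mid Y,X\big)\to1.$$

*(iii) With probability tending to one, the posterior mode of $\gamma$ is $\gamma_0$ if $st-k_*\alpha<k_*-\kappa$. It is a superset of $\gamma_0$ with exactly $k_*$ false variables if $st-k_*\alpha>k_*-\kappa$.*

As the signal grows through the window, the number of false variables thus jumps from $0$ to $K$ and then decreases one at a time. Since $\|\beta_0\|_2=o(n)$ here, the posterior also overestimates the norm by a power of $p$.

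The failure is caused by the prior, since another slab succeeds on the same data. Taking $t=0$ in Theorem 3.1 and passing to subsequences gives the following.

**Corollary 3.3 (A slab without a window).** *Under (C1)–(C3) with $\tau=n$ and any fixed $s$, the posterior is consistent with no upper bound on $B$.*

We next let the support grow.

**Theorem 3.4 (Growing number of active variables).** *Suppose that (C1) and (C2) hold. There are constants $C_1,c_1>0$, depending only on $\epsilon_0$, $C_a$ and $t$, with the following properties.*

*(i) If (C3) holds and $n/B\ge C_1s\log p$, the posterior is consistent.*

*(ii) If $t>0$, $s\to\infty$, $s=o(p^{1/3})$ and $s\ll n/B\le c_1s\log p$, then $\pi(\gamma_0\mid Y,X)\le p^{-st/2}$ with probability tending to one.*

Large individual coefficients are therefore not needed for failure. If every nonzero coefficient is $\pm1$, then $B\asymp\sqrt s$ and $r\asymp s^{3/2}\log p/n$, which gives the next result.

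**Corollary 3.5 (Unit coefficients).** *Suppose that (C1) and (C2) hold, $t>0$, $p\ge n^2$, and $|\beta_{0,j}|=1$ for $j\in\gamma_0$. For suitable constants $c,C>0$, the posterior is consistent if $s\le c(n/\log p)^{2/3}$. If $C(n/\log p)^{2/3}\le s\ll n^{2/3}$, then $\pi(\gamma_0\mid Y,X)\to0$ in probability.*

At these model sizes, the requirement $R>2s$ calls for a larger cap than that of Cao and Lee. Theorems 3.1 and 3.2 apply with their cap.

## 4 Discussion

For fixed $s$ and any $t>0$, the integer $K$ is positive once $s>\alpha/t$. Widening the slab to strengthen the size penalty can therefore create a window of inconsistency or enlarge an existing one.

We have not treated the boundary $\kappa=K$, the exact threshold when $st/\alpha$ is a positive integer, or the upper end of the window for growing $s$. The proofs use both the Gaussian design and the probit link. They concern the diffusing slab in the theory of Cao and Lee, and do not cover the choice $\tau^2=1$ in their experiments.

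We also do not claim that the median probability model fails. When $k_*=1$, bounds (10) and (11) below show that the false mass is spread over many variables, so that model remains correct. We leave its behavior for $k_*\ge2$ open.

## Appendix A. Proofs

**Notation.** Write $\ell=\log p$ and $L_0=L(\beta_0)$. "Whp" means with probability tending to one. Constants $c,C$ depend only on $\epsilon_0,C_a,t$, except that in arguments with fixed $s$ they may also depend on $s$ and $\kappa$. By passing to subsequences, we may assume that either $m\to0$ or $\liminf m>0$.

Let $P_\beta$ be the law of the sample under the probit model, with $P_0=P_{\beta_0}$ and expectation $E_0$. Let $Q_v$ be the law with noiseless labels $y_i=\operatorname{sign}(X_i^Tv)$. Write $\mathbb R^\gamma$ for the vectors supported in $\gamma$. The letter $J$ always denotes a subset of $\gamma_0^c$.

Put $\|v\|^2=v^T\Sigma v$. Angles and orthogonality refer to this inner product, and its norms and angles are comparable to the Euclidean ones. With $e_0=\beta_0/\|\beta_0\|$, decompose $v=\lambda e_0+w$, where $w\perp e_0$, and set
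$$N(v)^2=\lambda^2/B^2+\|w\|^2.$$
Also put
$$m_\beta=n(1+\|\beta\|^2)^{-1/2},\qquad d^2(\beta)=E\{\Phi(X_1^T\beta)-\Phi(X_1^T\beta_0)\}^2.$$

**Basic estimates.** For every nonrandom set $A$,
$$E_0\Big[L_0^{-1}\int_AL\,d\Pi_\gamma\Big]=\Pi_\gamma(A).\tag{3}$$
For bounded integrable $g\ge0$, the normal density of $X_1^T\beta$ gives
$$nEg(X_1^T\beta)\le C_gm_\beta.\tag{4}$$
The left side equals $\{\phi(0)\int g+o(1)\}m_\beta$ as $\|\beta\|\to\infty$. Applying these facts to the mean and variance of the log-likelihood gives
$$-\log L(\beta)=c_0m_\beta+o_P(\ell)\quad\text{under }P_\beta,\text{ if }m_\beta=O(\ell).\tag{5}$$

With $D$ and $M$ from Lemma A.3, define
$$\mathcal A=\{\beta:nd^2(\beta)\le Ms\ell\},\qquad S_k=\frac{p^{-C_ak}}{f(\gamma_0)}\sum_{|J|=k}\int_{\mathcal A}L\,d\Pi_{\gamma_0\cup J}.$$
By (2) and that lemma, under (C3) the terms $S_k$, $1\le k\le Ds$, account for all posterior odds against $\gamma_0$ except $O_P(1/p)$.

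### Proof of Theorem 3.1

The case $\kappa=\infty$ follows from Theorem 3.4(i), which is proved independently below. Let $\kappa<\infty$. Then $L_0=p^{-\kappa+o_P(1)}$ by (5), and $1/B=O(\ell/n)$. Lemma A.1(b) places $\mathcal A$ in the cone
$$\mathcal C=\{\beta:\angle(\beta,\beta_0)\le C\ell/n\}.$$
Under the slab, Euclidean length and direction are independent. Thus, for $\gamma\supset\gamma_0$ of fixed size $s+k$ and $0<x\le\infty$,
$$\Pi_\gamma(\mathcal C\cap\{\|\beta\|\le x\})\le C\min(1,x/\tau)^{s+k}(\ell/n)^{s+k-1}.\tag{6}$$

*The case $H\to0$.* Lemma A.2 gives $f(\gamma_0)\ge n^{-(s-1)}p^{-o(1)}$ whp. By (3), (6) and $L_0\le1$, we get $S_k\le p^{-k\alpha+o_P(1)}$. This proves consistency. From now on, assume $\liminf m>0$.

*The true model.* Since $cn/\ell\le B=O(n)$, Lemma A.2(a) gives
$$f(\gamma_0)\ge L_0\,n\tau^{-s}p^{o_P(1)}.\tag{7}$$
On the event $\mathcal O$ of Lemma A.4, the region $N(\beta)>\ell$ contributes at most $e^{-\ell^2/2}$ to $f(\gamma_0)$. Its complement has prior mass at most $B(C\ell/\tau)^s$. By (3), the bound (7) is therefore an equality on $\mathcal O$, up to a factor $p^{o_P(1)}$.

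*Upper bounds.* There are at most $p^k$ sets $J$ of size $k$. Combining (3), (6) and (7),
$$S_k\le p^{(1-C_a)k}\,n^{-k}(\tau/n)^sp^{o_P(1)}=p^{st-k\alpha+o_P(1)}.\tag{8}$$
If $k<\kappa$, Lemma A.6 shows that the region $\|\beta\|\ge n\ell^2$ contributes less than any power of $p$. Using (6) with $x=n\ell^2$ on the rest gives
$$S_k\le p^{-k(\alpha+t)+o_P(1)},\qquad k<\kappa.\tag{9}$$
Using $L\le1$ in place of (3), every single term of $S_k$ is at most
$$p^{st-k\alpha-(k-\kappa)+o_P(1)},\tag{10}$$
uniformly in $J$.

By (8), $S_k\to0$ in probability for every $k>K$. If $\kappa>K$, then (9) covers the remaining $k$. This proves (i).

*Lower bound.* Fix $k>\kappa$. By Lemma A.5(a), whp a fraction at least $L_0/2$ of the sets $J$ of size $k$ satisfy $f(\gamma_0\cup J)\ge n^{-(s+k-1)}p^{-o(1)}$. These models are admissible because $R\to\infty$. Hence, on $\mathcal O$,
$$\sum_{|J|=k}\frac{\pi(\gamma_0\cup J\mid Y,X)}{\pi(\gamma_0\mid Y,X)}\ge p^{st-k\alpha+o_P(1)}.\tag{11}$$
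Take $k=K$, for which $st-K\alpha>0$. By Lemma A.4, $P_0(\mathcal O)$ is bounded away from zero, and it tends to one if $H\to\infty$. This proves (ii). ∎

### Proof of Theorem 3.2

Now $\mathcal O$ holds whp. By (8) and (11), the supersets of size $s+k_*$ have total odds $p^{st-k_*\alpha+o_P(1)}$, which tends to infinity. Smaller supersets are negligible by (9), and larger ones are negligible in comparison by (8). This proves (i) and the assertion about $\gamma$ in (ii).

By (6), the restriction $\|\beta\|_2<\tau p^{-\epsilon}$ lowers the bound (8) by a factor $p^{-\epsilon(s+k_*)}$. This completes (ii).

The bound (10) decreases in $k$. At $k=k_*$ it is attained, up to $p^{o_P(1)}$, by any of the models supplied by Lemma A.5(a), because (7) is an equality on $\mathcal O$. Models with $1\le k<k_*$ have vanishing odds by (9). This proves (iii). ∎

### Proof of Theorem 3.4

**Part (i).** Choose $C_1$ so large that $r\le1$ and, by Lemma A.1(a), $N(\beta-\beta_0)\le1/4$ on $\mathcal A$.

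Let $W_{ij}$ be the residual of $x_{ij}$ after population regression on $X_{i,\gamma_0}$. These residuals are independent of $\mathcal D=(X_{\gamma_0},y)$. For $\beta\in\mathbb R^{\gamma_0\cup J}$ with $|J|=k$ and $\beta_J\ne0$, write
$$X_i^T\beta=\sqrt{1+z^2}\,X_i^T\theta+zU_i,\qquad zU_i=W_{i,J}^T\beta_J,$$
where $\theta\in\mathbb R^{\gamma_0}$, $U_i\sim N(0,1)$ and $z\asymp\|\beta_J\|_2$. On $\mathcal A$, orthogonality gives $z\le1/4$ and $N(\theta)\le2$. Put $\eta_i=y_iX_i^T\theta$.

Let $I=\{i:|X_i^Te_0|\le1/B\}$, so that $|I|\ge cm$ whp. Given $(y_i,X_i^Te_0)_{i\le n}$, the supremum of $\sum_{i\in I}y_iX_i^Tw$ over $w\in\mathbb R^{\gamma_0}$ with $w\perp e_0$ and $\|w\|\le1$ has the law of $(|I|\chi^2_{s-1})^{1/2}$. Since $s/m\to0$, whp
$$|I|^{-1}\sum_{i\in I}\eta_i\le3\quad\text{whenever }N(\theta)\le2.$$
Fix $\mathcal D$ with these two properties.

The event $\mathcal E$ that $\max_{j\notin\gamma_0}|\sum_{i\in I}y_iW_{ij}|\le C\sqrt{|I|\ell}$ holds whp. On it, $\sum_{i\in I}y_iU_i\le C\sqrt{k|I|\ell}$.

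Let $\psi=\phi/\Phi$ and $z'=z/\sqrt{1+z^2}$. For standard normal $U$ and $x\ge0$, completing the square and using concavity of $\log\Phi$ gives
$$E\big[\Phi(\sqrt{1+z^2}\,\eta+zU)e^{-xU}\big]=e^{x^2/2}\Phi(\eta-xz')\le\Phi(\eta)e^{x^2/2-xz'\psi(\eta)}.$$
The function $\psi$ is decreasing and convex (Sampford, 1953), so $\sum_{i\in I}\psi(\eta_i)\ge|I|\psi(3)$. Consequently,
$$E_0[L(\beta)1_{\mathcal E}\mid\mathcal D]\le L(\theta)\exp\big\{Cx\sqrt{k|I|\ell}+|I|x^2/2-xz'|I|\psi(3)\big\}.$$
Taking $x=0$ or $x=z'\psi(3)$ bounds this by $L(\theta)\min\{1,e^{Ck\ell-cmz^2}\}$.

For fixed $\beta_J$, we have $d\beta_{\gamma_0}=(1+z^2)^{s/2}d\theta$. The inequality $\min(1,u)\le u^{s/(2cm)}$, valid for large $n$, gives
$$(1+z^2)^{s/2}\min\{1,e^{Ck\ell-cmz^2}\}\le e^{Ckr}\le C^k.$$
The prior probability of $z\le1/4$ is at most $(C/\tau)^k$. Therefore
$$E_0\Big[1_{\mathcal E}\int_{\mathcal A}L\,d\Pi_{\gamma_0\cup J}\ \Big|\ \mathcal D\Big]\le(C/\tau)^k(2\pi\tau^2)^{-s/2}\int_{N(\theta)\le2}L(\theta)\,d\theta\le C(C/\tau)^kf(\gamma_0).$$
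The last step uses $\|\theta\|_2\le CB\le C\tau$. Summing,
$$E_0\Big[1_{\mathcal E}\sum_{k\ge1}S_k\ \Big|\ \mathcal D\Big]\le C\sum_{k\ge1}(Cp^{1-C_a}/\tau)^k\to0.$$

**Part (ii).** Here $B\to\infty$ and $B\le n$ for large $n$. Integrating the bound of Lemma A.4 gives $f(\gamma_0)\le B(C/\tau)^s$ whp.

By Lemma A.5(b), for some $k\le C(1+c_1s)$ there is whp a set $J$ of size $k$ with $f(\gamma_0\cup J)\ge F_{s+k}$. Choose $c_1$ so small that $k\le s$ and $k(C_a+2)\le st/3$ for large $n$. The model $\gamma_0\cup J$ is then admissible, and its odds against $\gamma_0$ are at least
$$e^{-\sqrt\ell}\,p^{-C_ak}\Big(\frac c{n\ell}\Big)^k\Big(\frac{c\tau}{n\ell}\Big)^s\ge p^{s\{t-o(1)\}-k(C_a+2)}\ge p^{st/2}.\qquad∎$$

The following lemmas assume (C1) and (C2).

**Lemma A.1.** *Write $N=N(\beta-\beta_0)$.*

*(a) $d^2(\beta)\ge cB^{-1}\min(1,N^2)$.*

*(b) $\angle(\beta,\beta_0)\le C\{d^2(\beta)+1/B\}$, where the angle is read as $\pi$ if $\beta=0$.*

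*(c) If $N\le1/4$, then $\mathrm{KL}(P_0\|P_\beta)\le CmN^2$.*

*Proof.* Write $\beta-\beta_0=\lambda e_0+w$. For independent standard normal $U$ and $V$,
$$x=X_1^T\beta_0=\|\beta_0\|U,\qquad\Delta=X_1^T(\beta-\beta_0)=\lambda U+\|w\|V.$$

(a) With probability at least $c/B$, we have $1/(2B)\le U\le1/B$, $|V|\ge1$ and $\lambda V\ge0$. Then $|x|\le1$ and $|\Delta|\ge N/2$, so $|\Phi(x+\Delta)-\Phi(x)|\ge\phi(2)\min(1,N/2)$.

(b) The probability that $x(x+\Delta)\le0$ is $\angle(\beta,\beta_0)/\pi$. On this event, either $|x|\le1$ or $|\Phi(x+\Delta)-\Phi(x)|\ge1/3$. Its probability is thus at most $C/B+9d^2(\beta)$.

(c) The divergence between the two Bernoulli laws equals
$$\int_x^{x+\Delta}\frac{\phi(\xi)\{\Phi(\xi)-\Phi(x)\}}{\Phi(\xi)\Phi(-\xi)}\,d\xi\le C(1+|x|+|\Delta|)\Delta^2\max_\xi\phi(\xi),$$
where the maximum is over the segment of integration. With $T=B|U|$, we have $|x|\le T$ and $|\Delta|\le N(T+|V|)$. If $\|\beta_0\|<1$, the claim follows from $\phi\le1$.

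Otherwise $|x|\ge T/2$, so $|\xi|\ge(T-|V|)/4$ on the segment. Since $\phi(\xi)\le e^{-|\xi|}$, the divergence is at most $CN^2(1+T+|V|)^3e^{-(T-|V|)/4}$. The density of $T$ is at most $1/B$, so the expectation is at most $CN^2/B$. ∎

**Lemma A.2.** *(a) If $\liminf m>0$, then*
$$f(\gamma_0)\ge e^{-O_P(1)}L_0B\Big\{\frac c{\tau\sqrt{s(16+m)}}\Big\}^s.$$

*(b) Let $F_g=e^{-\sqrt\ell}c^g(n\ell)^{-(g-1)}$ with $c$ small enough. If $0\ne v\in\mathbb R^\gamma$ and $|\gamma|=g$, then $Q_v\{f(\gamma)<F_g\}\le C/\sqrt\ell$.*

*(c) If $m\to0$, then $f(\gamma_0)\ge F_s$ whp. In all cases, $f(\gamma_0)\ge p^{-(t+3)s}L_0$ whp.*

*Proof.* (a) Let $A=\{\beta\in\mathbb R^{\gamma_0}:N(\beta-\beta_0)\le(16+m)^{-1/2}\}$. Its volume is at least $B\{c/\sqrt{s(16+m)}\}^s$. On $A$ we have $\|\beta\|\le2B=O(\tau)$, so the prior density is at least $e^{-O(1)}(2\pi\tau^2)^{-s/2}$.

By Lemma A.1(c), the negative part of $\log\{L(\beta)/L_0\}$ has mean at most $\mathrm{KL}(P_0\|P_\beta)+1\le C$ for $\beta\in A$. Jensen's inequality now gives $\int_A(L/L_0)\,d\Pi_{\gamma_0}\ge e^{-O_P(1)}\Pi_{\gamma_0}(A)$.

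(b) Let $A=\{\beta\in\mathbb R^\gamma:\|\beta\|_2\ge\tau,\ \angle(\beta,v)\le1/(n\ell)\}$. The measure of a spherical cap gives $\Pi_\gamma(A)\ge2c^g(n\ell)^{-(g-1)}$.

Under $Q_v$, a fixed $\beta\in A$ misclassifies some observation with probability at most $1/\ell$. By (4), $-\sum_i\log\Phi(|X_i^T\beta|)$ has mean at most $Cn/\tau\le C$. Hence $Q_v\{L(\beta)<e^{-\sqrt\ell}\}\le C/\sqrt\ell$. By Fubini's theorem and Markov's inequality, with probability at least $1-2C/\sqrt\ell$ we have $L\ge e^{-\sqrt\ell}$ on half the prior mass of $A$.

(c) By (4), the total variation distance between $P_0$ and $Q_{\beta_0}$ is at most $nE\Phi(-|X_1^T\beta_0|)\le Cm$. So (b) gives the first claim. The second follows from the first and (a). ∎

The next lemma follows the prior-mass and entropy approach of Ghosal, Ghosh and van der Vaart (2000).

**Lemma A.3.** *There are constants $D$ and $M$, depending only on $\epsilon_0,C_a,t$, such that whp*
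$$\sum_{|\gamma|>Ds}p^{-C_a|\gamma|}f(\gamma)+\sum_{|\gamma|\le Ds}p^{-C_a|\gamma|}\int_{\mathcal A^c}L\,d\Pi_\gamma\le p^{-1-C_as}f(\gamma_0).$$
*Under (C3), the support of every $\beta\in\mathcal A$ contains $\gamma_0$ for large $n$.*

*Proof.* Put $M_0=C_a+t+5$. By Lemma A.2(c), it suffices to show that the left side is $O_P(p^{-M_0s}L_0)$.

For the first sum, this follows from (3) with $D=M_0/(C_a-1)$. The total weight $\sum_\gamma p^{-C_a|\gamma|}$ is bounded. Thus (3) and a chi-square tail bound also dispose of the region $\|\beta\|_2>p\tau$.

What remains is the set $\mathcal F$ of $Ds$-sparse vectors outside $\mathcal A$ with $\|\beta\|_2\le p\tau$. Whp $\max_i\|X_i\|_2\le p$. Since $|(\log\Phi)'(x)|\le1+|x|$, the function $\log L$ is then $p^C$-Lipschitz on the ball of radius $p\tau$. Choose a $p^{-C}$-net inside $\mathcal F$ with at most $p^{C's}$ points, where $C'$ does not depend on $M$. At each net point,
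$$E_0\{L(\beta)/L_0\}^{1/2}\le\{1-d^2(\beta)/2\}^n\le p^{-Ms/2}.$$
For large $M$, a union bound gives $\sup_{\mathcal F}L/L_0\le3p^{-M_0s}$ whp. This proves the inequality.

Now let $\beta\in\mathcal A$ have $\beta_j=0$ for some $j\in\gamma_0$. Let $r_0$ be a small constant. If $r\le r_0$, Lemma A.1(a) gives $N(\beta-\beta_0)\le C\sqrt r\le1/4$. Write $\beta-\beta_0=\lambda e_0+w$.

When $\|\beta_0\|\ge1$, we have $\beta_{0,j}(1+\lambda/\|\beta_0\|)=-w_j$ and $|\lambda|/\|\beta_0\|\le1/2$. When $\|\beta_0\|<1$, we have $\|\beta-\beta_0\|\le\sqrt2N(\beta-\beta_0)$. In both cases $|\beta_{0,j}|\le C\sqrt r$.

If $r>r_0$, Lemma A.1(b) gives $\angle(\beta,\beta_0)\le Cs\ell/n=o(1)$. Then $|\beta_{0,j}|\le CB\angle(\beta,\beta_0)\le Cr$. Either conclusion contradicts (C3). ∎

**Lemma A.4.** *Suppose that $\|\beta_0\|\ge1$. Let $\mathcal O$ be the event that $L(\beta)\le e^{-N(\beta)^2/2}$ for all $\beta\in\mathbb R^{\gamma_0}$. If $m/s\to\infty$, then $P_0(\mathcal O)\to1$. If $s$ is fixed and $\liminf m>0$, then $\liminf P_0(\mathcal O)>0$.*

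*Proof.* Let $I_\pm=\{i:\pm y_iX_i^T\beta_0\ge1\}$. Each observation falls in each set with probability at least $c/B$.

Condition on $(y_i,X_i^T\beta_0)_{i\le n}$. On $\{w\in\mathbb R^{\gamma_0}:w\perp e_0\}$, the forms $w\mapsto y_iX_i^Tw$ are independent standard Gaussian vectors of dimension $s-1$. For $q$ such vectors, the expected largest error of the empirical measure over halfspaces is at most $C\sqrt{s/q}$ (Vershynin, 2018, Theorem 8.3.23).

Put $q=\min(|I_+|,|I_-|)$. With conditional probability at least $1-C\sqrt{s/q}$, each of $I_+$ and $I_-$ therefore contains, for every $w$, an index with $y_iX_i^Tw\le-\|w\|$. For $\beta=\lambda e_0+w$, choose this index from $I_-$ if $\lambda\ge0$, and from $I_+$ otherwise. Then $y_iX_i^T\beta\le-N(\beta)$, and so
$$L(\beta)\le\Phi\{-N(\beta)\}\le e^{-N(\beta)^2/2}.$$

If $m/s\to\infty$, then $q/s\to\infty$ in probability. If $\liminf m>0$, then $q$ exceeds any fixed number with probability bounded away from zero. ∎

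The next lemma adapts the soft-covering argument of Wyner (1975) and Han and Verdú (1993). The inactive predictors serve as a correlated random codebook.

**Lemma A.5.** *Whp, a fraction at least $L_0/2$ of the sets $J$ of size $k$ satisfy $f(\gamma_0\cup J)\ge F_{s+k}$, in each of the following cases:*

*(a) $k$ is fixed and $\limsup H/\ell<k$;*

*(b) $m/\ell=o(p^{1/3})$ and $k\le C(1+m/\ell)$ is a suitable positive integer.*

*Proof.* We replace the latent noise by inactive predictors, one at a time.

*One step.* Let $\beta\in\mathbb R^\gamma$ with $|\gamma|\le p/2$. For $j\notin\gamma$, choose $u_j\in\mathbb R^{\gamma\cup\{j\}}$ so that $X_i^Tu_j$ is the standardized population residual of $x_{ij}$ on $X_{i,\gamma}$. For $0\le\sigma<1$, let $P^{(j)}$ be the law with
$$y_i=\operatorname{sign}\big(X_i^T\beta+\sqrt{1-\sigma^2}\,X_i^Tu_j+\sigma\varepsilon_i\big),$$
where the $\varepsilon_i$ are independent standard normal variables. If $\sigma>0$, this is a probit law whose parameter $\beta'$ has $m_{\beta'}=\sigma m_\beta$. If $\sigma=0$, it is $Q_{\beta+u_j}$.

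The pair $(X_\gamma,y)$ has the same law under $P^{(j)}$ and $P_\beta$. Given this pair, $Z_j=dP^{(j)}/dP_\beta$ has mean one under $P_\beta$, and it is the same function of $Xu_j$ for every $j$.

The correlation matrix $\Lambda$ of the residuals has largest eigenvalue at most $\epsilon_0^{-2}$. For square-integrable $\Psi$, the Hermite expansion gives
$$\operatorname{Cov}\{\Psi(Xu_j),\Psi(Xu_{j'})\}=\sum_{h\ge1}v_h\Lambda_{jj'}^h,\qquad v_h\ge0,\quad\sum_hv_h\le E\Psi^2.$$
For every $h$ we have $\sum_{j,j'}\Lambda_{jj'}^h\le Cp$. This follows from the eigenvalue bound when $h=1$, and from $\operatorname{tr}\Lambda^2\le Cp$ when $h\ge2$. Hence
$$\operatorname{Var}\{\operatorname{avg}_j\Psi(Xu_j)\}\le Cp^{-1}E\Psi^2.\tag{12}$$
We apply (12) conditionally on $(X_\gamma,y)$ to bound $\Delta_\beta=E_\beta|\operatorname{avg}_jZ_j-1|$ in two ways.

*First bound.* Suppose that $m_\beta=O(\ell)$ and $c_0m_\beta(1-\sigma)\le(1-2\epsilon)\ell$ for a fixed $\epsilon>0$. Truncating $Z_j$ at $p^{1-\epsilon}$ gives
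$$\Delta_\beta\le Cp^{-\epsilon/2}+2P^{(j)}(Z_j>p^{1-\epsilon}).$$
We have $Z_j=L(\beta')/L(\beta)$, where for $\sigma=0$ the numerator is one almost surely under $P^{(j)}$. Applying (5) to both terms gives $\log Z_j=c_0m_\beta(1-\sigma)+o_P(\ell)$ under $P^{(j)}$. Thus $\Delta_\beta\to0$.

*Second bound.* Suppose that $\rho=1-\sigma^2\le1/2$. Put $\eta=X_1^T\beta$. Differentiating the bivariate normal distribution function in its correlation gives
$$\operatorname{Var}\{\Phi(X_1^T\beta')\mid\eta\}=\int_0^\rho\frac{e^{-\eta^2/(1+u)}}{2\pi\sqrt{1-u^2}}\,du\le\rho e^{-2\eta^2/3}.$$
By (4),
$$E_\beta Z_j^2\le\Big[1+\rho E\frac{e^{-2\eta^2/3}}{\Phi(\eta)\Phi(-\eta)}\Big]^n\le e^{C\rho m_\beta}.$$
Choose a constant $c_2\le1/(4c_0)$ with $Cc_2\le1/3$. If $m_\beta\ge2c_2\ell$, take $\rho=c_2\ell/m_\beta$. Then (12) gives $\Delta_\beta\le Cp^{-1/3}$, and $m_{\beta'}\le m_\beta-c_2\ell/2$.

*Iteration.* Both bounds depend on $\beta$ only through $m_\beta$. In case (a), start at $\beta_0$ and take $k$ steps with $\sigma_i=(k-i)/(k-i+1)$. Each step lowers $m_\beta$ by $m/k$, so the first bound applies.

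In case (b), use the second bound until $m_\beta<2c_2\ell$. Then finish with one step at $\sigma=0$, to which the first bound applies. This takes $k\le C(1+m/\ell)$ steps.

In both cases the errors sum to $o(1)$. The triangle inequality and convexity of total variation show that $P_0$ is within $o(1)$ of
$$\bar Q=\operatorname{avg}_{\mathbf j}Q_{v(\mathbf j)}.$$
Here $\mathbf j$ runs over ordered $k$-tuples of distinct inactive indices, and $v(\mathbf j)$ is supported in $\gamma_0\cup\mathbf j$. It follows that
$$\frac{d\bar Q}{dP_0}=L_0^{-1}\operatorname{avg}_{\mathbf j}I\{y=\operatorname{sign}(Xv(\mathbf j))\}\to1\quad\text{in }L^1(P_0).$$
By Lemma A.2(b), the terms with $f(\gamma_0\cup\mathbf j)<F_{s+k}$ contribute at most $C/\sqrt\ell$ to the $P_0$-mean. So whp the other tuples make up a fraction at least $L_0/2$ of all tuples. ∎

**Lemma A.6.** *Let $s$ and $k$ be fixed, and suppose that $H/\ell\to\kappa\in(k,\infty)$. Whp, $L(\beta)\le e^{-\ell^2}$ for every $|J|=k$ and every $\beta\in\mathcal C\cap\mathbb R^{\gamma_0\cup J}$ with $\|\beta\|\ge n\ell^2$.*

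*Proof.* Suppose that such a $\beta$ has $L(\beta)>e^{-\ell^2}$. Then $y_iX_i^T\beta\ge-\sqrt2\,\ell$ for every $i$. Thus $v=\beta/\|\beta\|$ satisfies $y_iX_i^Tv\ge-1/n$.

For each $J$, the unit vectors of $\mathcal C\cap\mathbb R^{\gamma_0\cup J}$ have a $1/(n\ell)$-net of $\ell^{O(1)}$ unit vectors. Whp $\max_{i,j}|x_{ij}|\le C\sqrt\ell$, and then some net point $v'$ satisfies
$$y_iX_i^Tv'\ge-2/n\quad\text{for all }i.\tag{13}$$

Fix $v'$. Given $X$, at most $2^q$ label vectors satisfy (13), where $q=\#\{i:|X_i^Tv'|\le2/n\}$. Moreover, $E2^q\le(1+2/n)^n\le e^2$.

Choose $\kappa'\in(k,\kappa)$. Since $L_0$ is the conditional probability of the observed labels,
$$P_0\big\{(13)\text{ holds and }L_0\le p^{-\kappa'}\big\}\le e^2p^{-\kappa'}.$$
By (5), $L_0\le p^{-\kappa'}$ whp. A union bound over the $p^k\ell^{O(1)}$ net points completes the proof. ∎
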